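# Connectedness of the efficient set of random bicriteria knapsack problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knapsack Problem, Multiple Criteria Unconstrained Optimization, Connectedness, Local Search, Probabilistic Analysis

**Abstract**

We study the unconstrained bicriteria knapsack problem on $n$ items whose weights and profits are independent and uniform on $[0,1]$. With probability tending to one, the least $k$ for which changes of at most $k$ items connect the efficient set is of order $\log\log n$. In particular, no fixed $k$ suffices. Nevertheless, changes of a single item connect all but a fraction $(\log n)^{-1/20}$ of the efficient knapsacks.

## 1 Introduction

Local search for multicriteria problems relies on efficient solutions lying close to one another. In the worst case they do not: efficient sets are disconnected under the usual neighborhoods for paths and trees [5] and for knapsacks [7]. The known positive results concern supported solutions (see [1]) or very special coefficients. Gorski, Paquete and Pedrosa [9] proved connectedness for the unconstrained problem with one profit and two binary weights. Gorski, Klamroth and Sudhoff [8] proved it for bicriteria matroid problems with one binary cost.

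For typical instances with general weights, the evidence has been experimental. Gorski, Klamroth and Ruzika [7] tested how often random knapsack instances are disconnected. Liefooghe, Paquete and Figueira [11] measured connectedness for bicriteria knapsack problems and based a successful local search on it. We know of no theorem that explains these observations or says whether they persist as the instances grow.

In this article we settle the question, up to constant factors, for the unconstrained bicriteria problem with independent uniform weights and profits. Three statements hold with probability tending to one.

- Changes of at most $C\log\log n$ items connect the whole efficient set (Theorem 4.3).
- Some efficient knapsack has no other efficient knapsack within distance $c\log\log n$ (Theorem 5.2).
- Changes of one item connect all but a fraction $(\log n)^{-1/20}$ of the efficient set (Theorem 6.3).

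Here $c$ and $C$ are positive absolute constants.

We describe knapsacks by reduced costs, as is usual in the probabilistic analysis of this problem [3, 12]. That literature bounds the integrality gap and the number of efficient knapsacks. Our question requires locating the efficient set more finely than within a constant factor of the gap. For this we combine maximum entropy counting [2] with a bound on the number of sign vectors in a random subspace, in the tradition of [10, 13]. The bound uses an anti-concentration argument of Ferber, Jain and Zhao [6]. The factorial moment method in Section 5 follows the approach to random subset sums in [4].

Section 2 sets up local coordinates, and Section 3 treats linear dependence among changes of knapsacks. Sections 4, 5 and 6 prove the three statements in turn, and Section 7 discusses them.

## 2 Notation and Pre-Processing

Let $N=\{1,\dots,n\}$. A *knapsack* is a subset of $N$. We identify sets with their indicator vectors and write $w(S)=\sum_{i\in S}w_i$, and likewise for other vectors.

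**Definition 2.1 (The random bicriteria problem (R-MP))** *Let the pairs $(w_i,p_i)$, $i\in N$, be independent and uniform on $[0,1]^2$. Maximize $p(S)$ and minimize $w(S)$ over all $S\subseteq N$.*

A knapsack *dominates* another if it is at least as good in both criteria and better in one. The undominated knapsacks are *efficient* and form the set $\mathcal N^E$.

**Definition 2.2 ($k$-flip neighborhood)** *The graph $\Gamma_k$ has vertex set $\mathcal N^E$. Two knapsacks are adjacent in it if they differ in at most $k$ items.*

Up to a factor of two in $k$, this is the $k$-exchange neighborhood of [9]. Inserting the items by decreasing ratio $p_i/w_i$ gives the *greedy knapsacks*. They are efficient and form a path from $\emptyset$ to $N$ in $\Gamma_1$.

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. "With high probability" means with probability tending to one as $n\to\infty$.

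### 2.1 Reduced costs

Fix an integer $K\le 2n$ that exceeds a sufficiently large constant, and put $\ell=\log K$. Asymptotic estimates at a given $K$ refer to $K\to\infty$ and are uniform in $n$. Let

$$\rho_i=np_i-Kw_i,\qquad r_i=|\rho_i|,\qquad G_K=\{i:\rho_i>0\}.$$

The knapsack $G_K$ is greedy, and we call $r_i$ the *cost* of item $i$. Put $a_i=-w_i$ for $i\in G_K$ and $a_i=w_i$ otherwise. A set $X$ represents the knapsack $S=G_K\triangle X$, and we call $X$ efficient if $S$ is. We have

$$w(S)=w(G_K)+a(X),\qquad np(S)=np(G_K)+Ka(X)-r(X).$$

Hence $Y$ dominates $X$ if and only if

$$r(Y)<r(X)\quad\text{and}\quad 0\le K\bigl(a(X)-a(Y)\bigr)\le r(X)-r(Y). \tag{1}$$

The *core* is $I=\{i:r_i\le\ell^3\}$. A set of cost at most $\ell^3$ can only be dominated by subsets of $I$. Unless stated otherwise, $X$ and $Y$ denote subsets of $I$, and sums over $i$ run over $I$.

The pair $(w_i,\rho_i)$ has constant density $1/n$ on its support. Given $\rho$, the $a_i$ with $i\in I$ are therefore independent and uniform on intervals of length between $1/3$ and $1$. The density of $r_i$ on $[0,\ell^3]$ lies between $2/(3n)$ and $2/n$. Throughout, $g$ denotes an independent standard Gaussian vector.

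**Remark 2.3** *Let $z_1,\dots,z_d\in\mathbb Z^I$ be linearly independent. Given $\rho$, the vector $(a\cdot z_j)_j$ has density at most $3^d$. For fixed $b$ and $\eta>0$, the vector $((b+\eta g)\cdot z_j)_j$ has density at most $\eta^{-d}$.*

To see this, choose $d$ coordinates on which the determinant is a non-zero integer, and condition on the others.

**Lemma 2.4** *There are constants $\delta_0>0$ and $C_1\ge15$ such that the following hold with probability $1-O(K^{-8})$. Call $i$ active if $C_1\ell<r_i\le2C_1\ell$.*

(R1) *At most $\ell/10$ costs are below $\delta_0\ell$. Every subinterval of $[0,\ell^3]$ of length $C_1\ell$ contains between $C_1\ell/3$ and $4C_1\ell$ costs.*

(R2) *We have $|a_i|\le2$ on $I$, and for all $\theta\in\mathbb R^2$ with $|\theta|\le K$,*
$$\sum_{i\text{ active}}\sin^2\frac{\theta_1a_i+\theta_2r_i/\ell}{2}\ \ge\ c\ell\min(1,|\theta|^2).$$

*The same is true with $a+\eta g$ in place of $a$, for any given $\eta\le1/\ell$.*

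*Proof.* Property (R1) follows from Chernoff bounds and a union bound over intervals with integer endpoints. It gives at least $5\ell$ active items and $|I|\le5\ell^3$. In the perturbed case, $|a_i|\le 2$ follows from the Gaussian tail bound.

Condition on the set of active items, of size $m\ge5\ell$. The points $u_i=(a_i,r_i/\ell)$ are independent and have bounded density. Choose a constant $\theta_0>0$ such that $|\theta\cdot u|\le1$ whenever $|\theta|\le\theta_0$ and $u\in[-2,2]\times[0,2C_1]$.

For fixed $\theta$ with $|\theta|\ge\theta_0$, the probability that $u_i$ lies in this box and $|\sin(\theta\cdot u_i/2)|\le\delta$ is at most $C\delta$. This happens for half of the items with probability at most $2^m(C\delta)^{m/2}\le K^{-11}$, if $\delta$ is a small constant. A net of $O(K^2)$ points gives (R2) for $\theta_0\le|\theta|\le K$. Smaller $\theta$ follow by scaling, since then $|\sin(\theta\cdot u/2)|\asymp|\theta\cdot u|$. □

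### 2.2 Levels

Assume (R1). For every fixed $b>0$, and for some large constant $B$, we have

$$\sum_ie^{-br_i/\ell}=O(\ell),\qquad \sum_ie^{-Br_i/\ell}\le\ell/8. \tag{2}$$

Moreover, every set of cost $O(\ell^2)$ has $O(\ell)$ elements.

Let $\mu(Y)=e^{-\beta r(Y)}/Z$ be the probability measure that selects the items of $I$ independently with probabilities $\pi_i=1/(1+e^{\beta r_i})$. We choose $\beta>0$ so that its entropy is

$$H(\beta)=\ell+A\log\ell ,$$

where $A$ is a constant fixed in Section 4. The function $H$ is decreasing, and item $i$ contributes at most $2e^{-\beta r_i/2}$ to it. So $H(2B/\ell)<\ell$, while the active items give $H(1/(2C_1\ell))>2\ell$. Thus $\beta\asymp1/\ell$, *with constants independent of $A$*. In particular, $c\le\pi_i\le1/2$ for active items.

Put

$$\bar r=\sum_i\pi_ir_i\asymp\ell^2,\qquad \bar a=\sum_i\pi_ia_i=O(\ell),\qquad \omega=\sqrt{\ell\log\log\ell}.$$

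A set $X$ is *centered* if $|a(X)-\bar a|\le\omega$. The *level* of a cost $t$ is $x(t)=\ell^Ae^{\beta(t-\bar r)}$, and we write $x(Y)=x(r(Y))$. From $H=\log Z+\beta\bar r$ we get

$$\mu(Y)=\frac1{Kx(Y)}. \tag{3}$$

In particular, at most $2K\ell^A$ sets have cost at most $\bar r+2$.

Under $\mu$, the sum $\beta r(Y)$ has variance $\asymp\ell$, and the third absolute moments of its terms add up to $O(\ell)$. By the Berry–Esseen theorem, each unit interval has mass $O(\ell^{-1/2})$. Likewise, each interval of large constant length within $\sqrt\ell$ of the mean has mass at least $c\ell^{-1/2}$. With (3) this gives

$$\#\{Y:x(Y)\le x\}\le CKx/\sqrt\ell\quad(x>0), \tag{4}$$

and a lower bound of the same order for $1/\ell\le x\le\ell$.

Fix a real Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi_T(y)=T\psi(Ty)$. In view of (1), the sum

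$$\Lambda(s,t)=\frac1K\sum_Y\bigl(t-r(Y)\bigr)_+\,\psi_T\bigl(a(Y)-s\bigr)$$

is a smoothed count of the sets that dominate a point of weight $s$ and cost $t$.

**Lemma 2.5** *There is a constant $\gamma\in(0,1/10]$, independent of $A$, with the following property. Assume (R1), (R2), $1\le T\le K^\gamma$, $|s-\bar a|\le3\omega$ and $1/\ell\le x(t)\le\ell^A$. Then $\Lambda(s,t)=x(t)\ell^{o(1)}$. This remains true if the sum is restricted by prescribing the status of one item, provided that this status has $\mu$-probability at least $c$.*

*Proof.* Let $v_i=(a_i,\beta r_i)$ and $U=\sum_{i\in Y}v_i$ with $Y\sim\mu$. By (3),

$$\Lambda(s,t)=\frac{x(t)}\beta\,\mathbb E F(U),\qquad F(y)=\psi_T(y_1-s)\,(\beta t-y_2)_+\,e^{-(\beta t-y_2)}.$$

By (R2) and (2), both eigenvalues of the covariance matrix of $U$ are $\asymp\ell$, and $\sum\pi_i|v_i|^3=O(\ell)$. Let $f$ be the Gaussian density with the same mean and covariance.

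In the characteristic function of $U$, replace the summands one at a time by Gaussians with the same first two moments. An active factor of either kind has modulus at most $\exp(-c\sin^2(\theta\cdot v_i/2))$. Hence, for $|\theta|\le cK$, the two characteristic functions differ by at most

$$C\ell|\theta|^3\exp\bigl(-c\ell\min(1,|\theta|^2)\bigr).$$

The transform $\hat F$ vanishes for $|\theta_1|>2T$ and is $O(1/(1+\theta_2^2))$. Split the Fourier inversion integral at $|\theta_2|=K^{2\gamma}$. For small $\gamma$ this gives

$$\Bigl|\mathbb EF(U)-\int Ff\Bigr|\le C\bigl(\ell^{-3/2}+\ell K^{10\gamma-c}+K^{-\gamma}\bigr)=O(\ell^{-3/2}).$$

Since $\int F=1$ and $f$ has Lipschitz constant $O(\ell^{-3/2})$, we have $\int Ff=f(s,\beta t)+O(\ell^{-3/2})$. The assumptions on $s$ and $t$ give $f(s,\beta t)=\ell^{-1+o(1)}$, which proves the first claim.

Conditioning on one item as stated moves the mean by $O(1)$ and removes at most one term from (R2). The same proof then applies. □

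The next lemma shows that the centers $W_K=w(G_K)+\bar a$ leave no large gaps.

**Lemma 2.6** *If (R1) holds at $K$ and $K+1$, then $|W_{K+1}-W_K|\le C$.*

*Proof.* Each $\rho_i$ changes by at most $1$, and the prescribed entropy changes by $o(1)$. Items belonging to just one of the two cores have cost at least $\ell^3-1$ and contribute $o(1)$ to all sums below.

For fixed $\beta\asymp1/\ell$, the entropy changes by at most $C\beta\sum e^{-\beta r_i/2}=O(1)$. On the other hand,
$$-\beta H'(\beta)=\sum(\beta r_i)^2\pi_i(1-\pi_i)\ge c\ell.$$
So $\beta$ changes by a factor $1+O(1/\ell)$.

An item of the core contributes $w_i/(1+e^{-\beta\rho_i})$ to $W_K$. As $\beta\rho_i$ changes by $O((1+\beta r_i)/\ell)$, this contribution changes by $O(e^{-\beta r_i/2}/\ell)$. The contributions of items outside both cores do not change. Now sum using (2). □

## 3 Linear dependence among moves

A *move* is a vector $z\in\{0,\pm1\}^I$. We write $z^+$ and $z^-$ for the sets of its positive and negative coordinates. A subspace of dimension $d$ contains at most $3^d$ moves, because some $d$ coordinates determine its elements. Random subspaces contain far fewer.

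In this section the costs are fixed and satisfy (R1). Let $X_1,\dots,X_d$ be fixed, let $Y_1,\dots,Y_d$ be independent with law $\mu$, and put $z_j=Y_j-X_j$. Let $M$ be the number of moves in the span of the $z_j$ if they are linearly independent, and let $M=0$ otherwise.

**Lemma 3.1** *There is an integer $L$, independent of $A$, such that the following holds for $d\le\ell/\log\ell$. Let $\mathcal L$ be the event that the $z_j$ are linearly independent and some move is a combination of them with more than $L$ non-zero coefficients. Then*

$$\mathbb P(\mathcal L)\le K^{-20},\qquad \mathbb P(M>\ell^{2Lh})\le K^{-20h}\quad(h=1,2,\dots).$$

*Proof.* Suppose that the $z_j$ are linearly independent. Call moves $y_1,\dots,y_h$ in their span *spread* if every non-trivial combination of $y_1,\dots,y_h$ has more than $Lh$ non-zero coefficients in the basis $(z_j)$. The event $\mathcal L$ gives a spread family with $h=1$.

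If $M>\ell^{2Lh}$, a spread family of size $h$ can be chosen greedily. At each step we avoid the moves spanned by the earlier choices and at most $Lh$ of the $z_j$. There are at most $d^{Lh}3^{(L+1)h}\le\ell^{2Lh}$ such moves. It therefore suffices to bound the probability that a spread family of size $h$ exists.

Choose a set $D$ of $d$ coordinates on which the $z_j$ are to be independent, and choose the values of $y_1,\dots,y_h$ on $D$. There are at most $(5\ell^3)^d3^{dh}\le K^{4+h}$ choices. Expose the $Y_j$ on $D$. This determines the rational $h\times d$ matrix $Q$ of coefficients.

If the family is spread, deleting at most $Lh$ columns leaves $Q$ with rank $h$. So $Q$ contains $L$ disjoint non-singular $h\times h$ blocks of columns.

For an active $i\notin D$, the vector $\xi=(Y_j(i))_j$ has independent Bernoulli entries with characteristic function $\varphi$, say. Scale $Q$ to be integral. Fourier inversion on the torus and Hölder's inequality give, as in [6],

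$$\max_u\mathbb P(Q\xi=u)\le\prod_{\text{blocks}}\Bigl(\int_{\mathbb T^h}\prod_{j\in\text{block}}|\varphi(\theta\cdot Q_j)|^Ld\theta\Bigr)^{1/L}=\Bigl(\int_{\mathbb T}|\varphi|^L\Bigr)^h\le\Bigl(\frac C{\sqrt L}\Bigr)^h.$$

The equality holds because a non-singular integer matrix preserves normalized Haar measure.

The $i$-th coordinates of $y_1,\dots,y_h$ thus all lie in $\{0,\pm1\}$ with probability at most $(3C/\sqrt L)^h$. For large $L$ this is at most $e^{-10h}$. There are at least $4\ell$ such coordinates $i$, and they are independent. The total probability is at most $K^{4+h-40h}\le K^{-20h}$. □

**Lemma 3.2** *Let $d\le\sqrt\ell$, and suppose that $X_0,X_1,\dots,X_d$ all agree outside a set of at most $\ell$ items. The probability that the $z_j$ are linearly independent and span a move of the form $Y-X_0$ other than $0,z_1,\dots,z_d$ is at most $K^{-c}$.*

*Proof.* As above, we fix the coefficient vector $\alpha$ by making one of $(15\ell^3)^d=K^{o(1)}$ choices and exposing $d$ coordinates. It is neither zero nor a standard basis vector.

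At least $3\ell$ unexposed active items $i$ have the same status in all $X_j$. For such an $i$, let $\xi_j$ indicate that $Y_j$ and $X_j$ differ at $i$. We need $\sum_j\alpha_j\xi_j\in\{0,1\}$.

If $\alpha$ has a single non-zero entry, this fails when the corresponding $\xi_j$ is $1$. If it has at least two, varying two of the corresponding $\xi_j$ produces at least three different sums. In both cases the condition fails with probability at least $c$, independently for the different $i$. □

## 4 Connectedness for Problem (R-MP)

We now fix

$$\varepsilon=\min\Bigl(\frac1{20L},\frac\gamma{10}\Bigr),\qquad A=\frac{40(L+1)}\varepsilon .$$

Let $J$ be the largest even integer not exceeding $\varepsilon\ell/\log\ell$. Then $K^{\varepsilon/2}\le\ell^J\le K^\varepsilon$.

### 4.1 Upper bound on the cost of efficient sets

**Lemma 4.1** *With probability $1-O(K^{-8})$, (R1) holds and every efficient $X\subseteq N$ with $|a(X)-\bar a|\le2\omega$ satisfies $r(X)<\bar r+2$.*

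*Proof.* Let $T=K^\gamma$, $\phi=K\mathbf 1_{[-1/K,0]}$ and $\chi=\phi-\phi*\psi_T$. Then $\|\chi\|_1\le C$ and $\|\chi\|_\infty\le CK$, and $\hat\chi$ vanishes on $[-T,T]$. Put

$$\Phi(s)=\frac1K\sum_Y\bigl(\bar r-r(Y)\bigr)_+\,\chi\bigl(a(Y)-s\bigr).$$

Suppose that (R1) and (R2) hold and that $X$ violates the claim. Let $s=\lfloor Ka(X)\rfloor/K$. By (1), no $Y$ with $r(Y)<\bar r$ has $a(Y)\in[s-1/K,s]$. Since $\phi*\psi_T=\psi_T+O(T^2/K)$, it follows that $\Phi(s)=-\Lambda(s,\bar r)+o(1)$. Lemma 2.5 then gives $|\Phi(s)|\ge\ell^{A-1}$.

There are $O(K\ell)$ possible values of $s$. So it suffices to show, for fixed $s$ and fixed $\rho$ satisfying (R1), that

$$\mathbb P\bigl(|\Phi(s)|\ge\ell^{A-1}\bigr)=O(K^{-17}). \tag{5}$$

Let the $b_i$ be independent and uniform on the intervals of the $a_i$, each enlarged by $\ell^{-3}$ at both ends. On the original interval, the density of $b_i+\ell^{-4}g_i$ is at least $1-C\ell^{-3}$ times that of $a_i$. Since $|I|\le5\ell^3$, we lose only a constant factor by assuming $a=b+\ell^{-4}g$. We condition on $b$ and expand $\mathbb E\,\Phi(s)^J$ as a sum over tuples $(Y_1,\dots,Y_J)$ of sets of cost below $\bar r$.

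*Tuples in which some $Y_j$ is outside the span of the others.* Its squared distance from that span is a ratio of Gram determinants, and hence at least $(5\ell^3)^{-J}$. Given the other values $a(Y_{j'})$, the variable $a(Y_j)$ is thus Gaussian with standard deviation at least $K^{-2\varepsilon}$. As $\hat\chi$ vanishes on $[-T,T]$, the conditional expectation of $\chi(a(Y_j)-s)$ is $O(\exp(-K^\gamma))$. There are at most $\exp(O(\ell^4))$ tuples, and the remaining factors are at most $\exp(O(\ell^2))$. These tuples contribute $o(1)$.

*Tuples in which each $Y_j$ is spanned by the others.* Let the rank be $d<J$, and choose the positions of a basis in at most $2^J$ ways. By Remark 2.3, one tuple contributes at most

$$(\ell^3/K)^J(C\ell^4)^d(CK)^{J-d}.$$

A basis can be completed to a tuple in at most $M^J$ ways, where $M$ is as in Section 3 with all $X_j=\emptyset$. By (3), a sum of non-negative terms over bases is at most $(K\ell^A)^d$ times the corresponding $\mu$-expectation.

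Every basis vector occurs in the expansion of one of the other $J-d$ vectors. If $J-d<J/(L+1)$, one of these expansions has more than $L$ terms, so the basis lies in $\mathcal L$. Since $\ell^{2LJ}\le K$, Lemma 3.1 gives

$$\mathbb EM^J\le K+\sum_{h\ge1}K^{h+1-20h}\le2K,\qquad \mathbb E[M^J;\mathcal L]\le K^{-19}+\sum_{h\ge1}K^{h+1-20h}\le3K^{-18}.$$

Altogether,

$$\frac{\mathbb E\,\Phi(s)^J}{\ell^{(A-1)J}}\le K^{-20}+J\ell^{9J}\Bigl(2K\ell^{-AJ/(L+1)}+3K^{-18}\Bigr)=O(K^{-17}).$$

Markov's inequality proves (5). □

### 4.2 Descent to a greedy knapsack

A move $z$ is *improving* if $r\cdot z<0$ and $0\le-Ka\cdot z\le-r\cdot z$. It *applies* to $X$ if $z^-\subseteq X$ and $z^+\cap X=\emptyset$. By (1), a set of cost at most $\ell^3$ is efficient exactly when no improving move applies to it.

We disable an improving move by deleting an element of $z^-$. The difficulty is that deletions can enable other moves.

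**Lemma 4.2** *With probability $1-O(K^{-2})$, every non-empty $X$ with $r(X)\le\bar r+2$ has a non-empty subset $R$ such that $|R|\le C\log\ell$ and $X\setminus R$ is efficient.*

*Proof.* Fix $\rho$ satisfying (R1). By Remark 2.3, any $d$ linearly independent moves with $r(z^-)\le\ell^3$ are all improving with probability at most $(3\ell^3/K)^d$.

Put $\delta=1/(8B)$, and call $z$ *short* if $r(z^+)<r(z^-)\le\delta\ell^2$. By (2), the number of sets of cost at most $\delta\ell^2$ is at most

$$e^{B\delta\ell}\prod_i(1+e^{-Br_i/\ell})\le K^{1/4}.$$

So there are at most $K^{1/2}$ short moves. The probability that six linearly independent ones are improving is at most $(3\ell^3K^{-1/2})^6\le K^{-2}$. Outside this event there are at most $3^5=243$ short improving moves. Then every $X$ has a subset $F_X$ of at most $243$ items that meets $z^-$ for every short improving $z$ with $z^-\subseteq X$.

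If $r(X)\le\delta\ell^2$, every improving move that applies to a subset of $X$ is short. We take $R=F_X$, adding any element of $X$ if this set is empty.

Now fix $X$ with $\delta\ell^2<r(X)\le\bar r+2$. Put $m=\lceil\ell^{2L+2}\rceil$ and $q=2L+246$. We claim that there are sets $R_1,\dots,R_m\subseteq X$ of size $O(\log\ell)$, depending only on $X$ and the costs, such that

(i) $x(X\setminus R_j)\le\ell^{-q-4-40/\varepsilon}$ for every $j$;

(ii) each $V\subseteq X$ with $r(V)>\delta\ell^2$ is disjoint from fewer than $\ell^2$ of the $R_j$.

We have $\beta r(X)\ge c\ell$ and $|X|=O(\ell)$. Putting the $O(\log\ell)$ most costly items of $X$ into every $R_j$ therefore ensures (i). Next add to each $R_j$ a further $O(\log\ell)$ independent samples from $X$, drawn proportionally to cost. With enough samples, $R_j$ misses a given $V$ with probability at most $1/m$. Then (ii) fails for $V$ with probability at most $1/\lceil\ell^2\rceil!$. There are only $2^{O(\ell)}$ sets $V$, so the claim follows.

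Consider the sets $X\setminus(R_j\cup F)$ with $F\subseteq X$ and $|F|\le243$. There are at most $\ell^q$ of them. Let $\mathcal K$ be the set of improving moves that apply to at least one of them.

Each move in $\mathcal K$ has the form $Y-X'$, where $X'$ is one of these sets and $x(Y)$ obeys the bound in (i). By (3), the expected number of linearly independent $d$-tuples in $\mathcal K$ is at most

$$\Bigl(\ell^q\cdot K\ell^{-q-4-40/\varepsilon}\cdot\frac{3\ell^3}K\Bigr)^d\le\ell^{-40d/\varepsilon}.$$

For $d=J$ this is at most $K^{-20}$. For $d<J$, count only the tuples whose span contains more than $\ell^{2L}$ moves. Lemma 3.1 then contributes a further factor $K^{-20}$. Hence $|\mathcal K|\le\ell^{2L}$ with probability at least $1-K^{-19}$. This allows a union bound over the at most $2K\ell^A$ sets $X$.

By (ii), some $R_j$ meets $z^-$ for every $z\in\mathcal K$ that is not short. No improving move then applies to $X\setminus(R_j\cup F_X)$. □

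**Theorem 4.3** *There is a constant $C$ such that, with high probability, the graph $\Gamma_k$ of Problem (R-MP) is connected for all $k\ge C\log\log n$.*

*Proof.* We join every efficient knapsack $S$ to a greedy one.

Exchanging weights with profits and complementing all knapsacks preserves the distribution, efficiency, distances and the greedy path. Since $G_n$ maximizes $p-w$, the inequality $w(S)<w(G_n)$ implies $p(N\setminus S)>p(N\setminus G_n)$. By this symmetry we may assume $w(S)\ge w(G_n)$.

Let $K_0=\lceil(\log\log n)^{1/3}\rceil$. With high probability, Lemmas 4.1 and 4.2 hold for all $K\in[K_0,2n]$. With high probability we also have $W_{2n}<w(G_n)$, because $w(G_n)-w(G_{2n})$ is of order $n$.

Suppose first that $w(S)\le W_{K_0}$. Lemma 2.6 gives a $K\in[K_0,2n]$ with $|w(S)-W_K|\le C$. The set $X=S\triangle G_K$ is centered, so $r(X)<\bar r+2$ by Lemma 4.1. Repeated use of Lemma 4.2 leads from $S$ to $G_K$ through efficient knapsacks, changing $O(\log\log n)$ items at each step.

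Suppose now that $w(S)>W_{K_0}$. For $K<K'\le n$,

$$w(G_K)-w(G_{K'})\ \text{ has mean }(K'-K)/3\text{ and variance }O(K'-K). \tag{6}$$

With high probability, therefore, $W_{K_0}>w(G_{2K_0})$. Efficiency then forces $p(S)>p(G_{2K_0})$. With high probability $G_{2K_0}$ omits at most $2K_0$ items, each of profit at most $2K_0/n$. So $S$ omits only items of profit at most $4K_0^2/n$. With high probability there are at most $8K_0^2\le\log\log n$ such items. Thus $S$ is equal or adjacent to the greedy knapsack $N$. □

## 5 Lower bound on the size of the neighborhood

In this section and the next we condition on the costs $r$, but not on the signs of the $\rho_i$. Put

$$\eta=\exp(-\ell^{1/5}),\qquad T=\exp(\ell^{1/2}).$$

Call $r$ *good* if (R1) holds and, given $r$, property (R2) fails with probability at most $K^{-4}$ for each of $a$ and $a+\eta g$. By Lemma 2.4 and Markov's inequality, $r$ is good with probability $1-O(K^{-4})$.

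Let $K\le n$ and let $r$ be good. The $a_i$, $i\in I$, are independent, and each is uniform on a subset of $[-1,1]$ that misses measure at most $2\ell^3/K$. Chebyshev's inequality gives

$$\mathbb P(X\text{ is centered}\mid r)=1-o(1)\qquad\text{if }|X|=O(\ell). \tag{7}$$

We next show that the number of dominating sets is approximately Poisson. Let $K\le2n$ and let $r$ be good. We use two families of non-zero moves.

- Given $X$ and $t\le r(X)$, the *first family* consists of the moves $z=Y-X$ with $r(Y)<t$. Put $u_z=t-r(Y)$.
- Given also $X'$ with $|X\triangle X'|\le\log\ell$, an item $i_0\in X\triangle X'$ and $t'\le r(X')$, the *second family* consists of the moves $z=Y-X'$ such that $r(Y)<t'$ and $Y$ agrees with $X$ at $i_0$. Put $u_z=t'-r(Y)$. We require this agreement to have $\mu$-probability at least $c$.

We assume that $x(t),x(t')\in[1/\ell,\ell^{1/10}]$. The two families are disjoint, as coordinate $i_0$ shows. A move is a *hit* if $0\le-Ka\cdot z\le u_z$. A hit in the first family shows that $X$ is dominated, and a hit in the second shows that $X'$ is dominated.

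Let $\mathcal Z$ be the first family or the union of both, and put

$$\Lambda_{\mathcal Z}=\sum_{z\in\mathcal Z}\frac{u_z}K\psi_T(a\cdot z).$$

Let $\mathcal E$ be the event that $X$ is centered and (R2) holds. On $\mathcal E$, Lemma 2.5 shows that the two families contribute $x(t)\ell^{o(1)}$ and $x(t')\ell^{o(1)}$ to $\Lambda_{\mathcal Z}$.

**Lemma 5.1** *Under these assumptions, and given $r$,*
$$\mathbb P(\mathcal E,\text{ no hit in }\mathcal Z)=\mathbb E[e^{-\Lambda_{\mathcal Z}};\mathcal E]+O\bigl(\exp(-\ell^{1/5}/2)\bigr).$$

*Proof.* Replace $a$ by $b+\eta g$, where $b$ has the law of $a$. This costs $O(\eta\ell^3)$ in total variation. At a further cost $O(\eta\ell^5)$ we may test centering on $b$, because $\sum(X(i)-\pi_i)b_i$ has bounded density.

Let $\mathcal G$ be the event that (R2) holds for $b+\eta g$ and that $|g_i|\le\ell$ on $I$. Discarding a set of $b$ of probability $O(K^{-3})$, we may fix a $b$ for which $X$ is centered and $\mathbb P(\mathcal G\mid b)\ge1-1/K$. On $\mathcal G$, Lemma 2.5 gives $0\le\Lambda_{\mathcal Z}\le\ell^{0.11}$.

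Let $\nu$ be the number of hits, let $(\nu)_j$ denote the falling factorial, and put $j_0=\lceil\ell^{1/5}\rceil$. We claim that

$$|\mathbb E(\nu)_j-\mathbb E\Lambda_{\mathcal Z}^j|\le\exp(-\ell^{2/5})\qquad(j\le j_0). \tag{8}$$

Expand both terms over $j$-tuples of moves. Note that $|\mathcal Z|\le2K\ell$ and $u_z\le\ell^3$.

*Linearly independent tuples.* The Gram matrix has determinant at least $1$ and trace at most $5j\ell^3$, so its least eigenvalue is at least $(5j\ell^3)^{-j}$. The Gaussian density $f$ of $(a\cdot z_1,\dots,a\cdot z_j)$ therefore has Lipschitz constant $\exp(O(\ell^{2/5}))$. Also $\int\psi_T=1$, $\int|\psi_T|=O(1)$ and $\int|y\psi_T(y)|\,dy=O(1/T)$. The contribution of the tuple to either term is thus

$$\Bigl(f(0)+O\bigl(e^{-\sqrt\ell/2}\bigr)\Bigr)\prod_{h=1}^j\frac{u_{z_h}}K .$$

The total difference is $O((2\ell^4)^je^{-\sqrt\ell/2})$.

*Tuples of rank $d<j$.* A basis can be positioned and completed in at most $2^j3^{j^2}=K^{o(1)}$ ways.

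In $\mathbb E\Lambda_{\mathcal Z}^j$, such a tuple contributes at most $(C\ell^3/(\eta K))^d(CT\ell^3/K)^{j-d}$ in absolute value. There are at most $(2K\ell)^d$ bases, so the total is $K^{-1+o(1)}$.

In $\mathbb E(\nu)_j$ the moves of a tuple are distinct, so the basis spans a further member of $\mathcal Z$. By (3) and Lemma 3.2, there are at most $2(2K\ell)^dK^{-c}$ such bases. Each consists of hits with probability at most $(\ell^3/(\eta K))^d$. The total is $K^{-c+o(1)}$, which proves (8).

The Bonferroni inequalities give

$$\Bigl|\mathbb P(\nu=0)-\sum_{j<j_0}\frac{(-1)^j\,\mathbb E(\nu)_j}{j!}\Bigr|\le\frac{\mathbb E(\nu)_{j_0}}{j_0!}.$$

Insert (8). Since $|\Lambda_{\mathcal Z}|\le CT\ell^4$ always, the complement of $\mathcal G$ contributes only $K^{-1+o(1)}$ to these moments. On $\mathcal G$, the Taylor remainder of $e^{-\Lambda_{\mathcal Z}}$ is at most $\Lambda_{\mathcal Z}^{j_0}/j_0!\le e^{-j_0}$. Averaging over $b$ completes the proof. □

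**Theorem 5.2** *There is a constant $c>0$ such that, with high probability, the graph $\Gamma_k$ of Problem (R-MP) has an isolated vertex for all $k\le c\log\log n$.*

*Proof.* Let $K\in[n/2,n]$ and let $r$ be good. By (R1), for a large constant $C_2$ the items of cost at most $C_2\ell$ have total cost above $\bar r$. Adding one of them to a set multiplies its level by a bounded factor, and $x(\emptyset)<1$. We can therefore choose a set $X$ of such items, depending only on $r$, with

$$c\ell^{1/10}\le x(X)\le\ell^{1/10}.$$

Take $t=r(X)$. Then $X$ is efficient exactly when the first family has no hit.

Let $k=\lfloor\kappa\log\log n\rfloor$ for a small constant $\kappa>0$. There are $\exp(O(\log^2\ell))$ sets $X'\subseteq I$ with $1\le|X\triangle X'|\le k$. Each has

$$x(X')\ge x(X)e^{-Ck}\ge\ell^{1/20}.$$

Define its second family by $x(t')=\ell^{1/20}$ and any $i_0\in X\triangle X'$. Agreement with $X$ at $i_0$ has $\mu$-probability at least $c$, by the choice of $X$.

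Let $\Lambda_0$ and $\Lambda_{X'}$ be the sums belonging to the first and second family. By Lemma 5.1 and (7), the probability that $X$ is centered and efficient while all these $X'$ are dominated is at least

$$\mathbb E\Bigl[e^{-\Lambda_0}\Bigl(1-\sum_{X'}e^{-\Lambda_{X'}}\Bigr);\mathcal E\Bigr]-\exp(-\ell^{1/5}/3)\ \ge\ \exp(-\ell^{0.11}).$$

Let $\mathcal A_K$ be the event that (R1) holds and some centered efficient set of cost at most $\ell^3$ has no other efficient subset of $I$ within distance $k$. We have shown that $\mathbb P(\mathcal A_K)\ge\exp(-\ell^{0.12})$. This event depends only on the points $(w_i,p_i)$ in the strip $|np-Kw|\le\ell^3$.

Take $\lfloor n^{0.1}/4\rfloor$ values of $K$ in $[n/2,n]$ at mutual distance at least $n^{0.9}$. Each strip has area $O(\ell^3/n)$, and two strips meet in area $O(\ell^6n^{-1.9})$.

The sample points in a region of area $\alpha$ are within total variation $\alpha$ of a Poisson process of intensity $n$. Apply this to the union of the strips, and note that the overlaps contain $o(1)$ points in expectation. The point sets in the strips can thus be coupled, with probability $1-o(1)$, to independent Poisson processes. For each of these processes, $\mathcal A_K$ has probability at least $\exp(-\ell^{0.12})-O(\ell^3/n)=n^{-o(1)}$. So with high probability some $\mathcal A_K$ occurs.

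Let $X$ witness this event. A set $X'\not\subseteq I$ within distance $k$ of $X$ has $r(X')>\ell^3$ and $|a(X')-\bar a|\le2\omega$. It is dominated by Lemma 4.1, which holds for all $K\in[n/2,n]$ with high probability. Hence $G_K\triangle X$ is isolated in $\Gamma_k$. □

## 6 Changing one item at a time

At a given $K$, call $X$ *stranded* if it is centered and efficient, has cost at most $\bar r+2$, and represents a knapsack that is not joined to the greedy path in $\Gamma_1$.

**Lemma 6.1** *Given good costs $r$, the expected number of stranded sets is $O(K\ell^{-0.6})$.*

*Proof.* By Lemma 5.1 with $x(t)=\ell^{0.1}$, a set of level above $\ell^{0.1}$ is centered and efficient with probability at most $\exp(-\ell^{0.09})$. Only $2K\ell^A$ sets need to be considered, so their contribution is negligible.

Call an item *expensive* if $\beta r_i\ge0.9\log\ell$. By (R1), the $\pi_i$ of the expensive items add up to at least $c\ell^{0.1}$. The sets with fewer than two expensive items thus have $\mu$-measure at most $\exp(-c\ell^{0.1})$. By (3), the number of them with level at most $\ell^{0.1}$ is negligible too.

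By (4), $O(K\ell^{-0.4})$ sets $X$ remain. By (1), Remark 2.3 and (4), any subset $X'$ of such a set is dominated with probability at most

$$\frac3K\sum_Y\bigl(r(X')-r(Y)\bigr)_+=\frac3K\int_{-\infty}^{r(X')}\#\{Y:r(Y)\le t\}\,dt\le C\sqrt\ell\,x(X').$$

Delete the $O(\ell)$ items of $X$ one at a time, in order of decreasing cost. The level is at most $\ell^{-0.8}$ after the first deletion and at most $\ell^{-1.7}$ after every later one. With probability $1-O(\ell^{-0.2})$, all the resulting sets are efficient, and then $X$ is not stranded. □

**Lemma 6.2** *With high probability, $|\mathcal N^E|\ge n^2(\log n)^{-1.03}$.*

*Proof.* Let $K\in[n/2,n]$ and let $r$ be good. By (4) and the matching lower bound, at least $cK\ell^{-0.52}$ sets have level in $[1/\ell,\ell^{-0.02}]$. By (7) and Lemma 5.1 with $t=r(X)$, each of them is centered and efficient with probability $1-o(1)$. Applying (7) to the empty set shows that $|\bar a|\le\omega$ with probability $1-o(1)$.

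Consequently, with probability $1-o(1)$, at least $cn\ell^{-0.52}$ efficient knapsacks have weight within $2\omega_n$ of $w(G_K)$. Here $\omega_n$ is the value of $\omega$ at $K=n$.

Put $\Delta=\lceil30\omega_n\rceil$, and let $K$ run through the multiples of $\Delta$ in $[n/2,n-\Delta]$. By (6), each such $K$ also satisfies $w(G_K)-w(G_{K+\Delta})>4\omega_n$ with probability $1-o(1)$. By Markov's inequality, with high probability half of these $K$ have both properties. Their weight ranges are disjoint, so $|\mathcal N^E|\ge cn^2(\log n)^{-0.52}/\omega_n$. □

**Theorem 6.3** *For Problem (R-MP), with high probability, the component of $\Gamma_1$ that contains the greedy knapsacks contains all but a fraction $(\log n)^{-1/20}$ of $\mathcal N^E$.*

*Proof.* By symmetry it suffices to count the efficient knapsacks $S$ outside this component with $w(S)\ge w(G_n)$. We use the events from the proof of Theorem 4.3.

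At most $2^{\log\log n}$ efficient knapsacks have $w(S)>W_{K_0}$. Every other $S$ satisfies $|w(S)-W_K|\le C$ for some $K\in[K_0,2n]$. By Lemma 4.1, the values $K\le\sqrt n$ account for at most $\sum_{K\le\sqrt n}2K\ell^A=n^{1+o(1)}$ knapsacks.

By Lemma 2.6, each remaining $S$ is centered for at least $c\sqrt{\log n}$ values of $K\in[\sqrt n/2,2n]$. By Lemma 4.1 it is stranded for each of them. With high probability the costs are good for all $K$ in this range.

By Lemma 6.1, the expected number of pairs $(K,X)$ with good costs and stranded $X$ is $O(n^2(\log n)^{-0.6})$. Markov's inequality shows that, with high probability, at most $n^2(\log n)^{-1.09}$ efficient knapsacks lie outside the component. Comparing with Lemma 6.2 proves the theorem. □

## 7 Discussion and conclusions

For the uniformly random bicriteria knapsack problem, single items suffice to connect almost all efficient knapsacks, while connecting all of them takes changes of $\Theta(\log\log n)$ items. The proofs show where this scale comes from. The chance that a centered set is efficient falls from almost one to almost zero as its level grows by a power of $\log n$. Deleting a typical item changes the level only by a constant factor.

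The results apply directly to Pareto local search. This method starts from the empty knapsack, explores the neighbors of each archived knapsack, and discards a knapsack only when a dominating one has been found. An efficient knapsack is never discarded, so the final archive contains the component of $\emptyset$ in $\Gamma_k$. On Problem (R-MP), with high probability, the method therefore returns almost all of $\mathcal N^E$ for $k=1$, and exactly $\mathcal N^E$ for $k\ge C\log\log n$. We make no claim about its running time. Theorem 5.2 is not a lower bound for this method, which may also pass through dominated knapsacks.

All our statements are asymptotic, and the constants are far from practical. The proofs cover two criteria and the uniform distribution. It remains open whether the least connecting $k$, divided by $\log\log n$, converges in probability, and whether the same order holds for every fixed number of criteria.
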